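# On the Optimal Complexity of Nonsmooth Nonconvex Zeroth-Order Optimization with Exact Function Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order methods find a $(\delta,\epsilon)$-Goldstein stationary point of a Lipschitz function on $\mathbb R^d$ with $O(d\delta^{-1}\epsilon^{-3})$ function evaluations, even when the evaluations are noisy. For exact evaluations, the best known lower bound is at most of order $d\delta^{-1}\epsilon^{-1}$, which leaves room for much faster methods. We close this gap up to one logarithm: once $d$ exceeds a polynomial in $1/\epsilon$, every randomized algorithm needs $\Omega(d\delta^{-1}\epsilon^{-3}/\log(1/\epsilon))$ exact evaluations. The bound also has the optimal dependence on the Lipschitz constant and the initial gap, for gaps up to exponentially large in $1/\epsilon$. The proof builds a deterministic function whose slopes act like noise, and places many independent copies of it along a hidden path. In this regime, no gradient estimator, biased or unbiased, can improve on the two-point estimator by more than a logarithmic factor.

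## 1 Introduction

We study *zeroth-order optimization (ZOO)* for the problem

$$\min_{x\in\mathbb R^d} f(x), \tag{1}$$

where $f$ is $L$-Lipschitz, possibly nonsmooth and nonconvex, and $f(0)-\inf f\le\Delta$. An algorithm adaptively chooses points of $\mathbb R^d$ and receives the exact value of $f$ at each. Following Goldstein (1977) and Zhang et al. (2020), its goal is a *$(\delta,\epsilon)$-stationary point*, meaning a point $x$ for which

$$\partial_\delta f(x):=\operatorname{conv}\bigcup_{|x'-x|\le\delta}\partial f(x')$$

contains a vector of norm at most $\epsilon$. Here $\partial f$ is the Clarke subdifferential and $|\cdot|$ is the Euclidean norm. Let $\mathsf Q(d,L,\Delta,\delta,\epsilon)$ be the least number of evaluations with which a randomized algorithm succeeds with probability $2/3$ on every such $f$. Throughout, we write $S:=\Delta/(\delta\epsilon)$.

Most zeroth-order methods estimate a gradient and then take a first-order step (Ghadimi and Lan, 2013; Nesterov and Spokoiny, 2017). For problem (1), this approach was developed by Lin et al. (2022) and Chen et al. (2023). Combining the two-point estimator with the method of Cutkosky et al. (2023), Kornowski and Shamir (2024) obtained

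$$\mathsf Q=O\Big(\frac{dL^2\Delta}{\delta\epsilon^3}\Big). \tag{2}$$

Their guarantee also holds for stochastic objectives, so it makes no use of exactness. Exact values can be much more informative. For smooth objectives they reduce the complexity from $d\epsilon^{-4}$ to $d\epsilon^{-2}$, and Ma and Huang (2025) use them to remove the bias of gradient estimation without changing the order of its variance. Whether they help without smoothness is posed as an open problem by Xia and Yuan (2026).

> ***Q1:** Can exact function evaluations, used in any way, beat the rate (2)?*

**Contribution 1.** In high dimension, they can save at most a logarithm. We prove (Theorem 3.3 and Corollary 3.4)

$$\mathsf Q=\Omega\Big(\frac{dL^2\Delta}{\delta\epsilon^3\log(L/\epsilon)}\Big).$$

The bound holds for all randomized algorithms, with unrestricted queries and real-valued answers of infinite precision.

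**Contribution 2.** The main ingredient is a *lock*. It decreases at a constant rate along a hidden direction, has Lipschitz constant $O(\sqrt k)$, and varies by only $O(1)$ on the unit ball. We show that finding the direction takes $\Omega(dk/\log k)$ exact evaluations (Theorem 3.1).

A single lock accounts for a decrease of order $\delta\epsilon$ in the objective. Chaining locks in the usual way makes the Lipschitz constant grow with their number. This leads to a second question, also raised by Xia and Yuan (2026).

> ***Q2:** Is the linear dependence on $\Delta$ necessary when $L$ is fixed?*

**Contribution 3.** We show that it is, with absolute constants, for all $S$ up to $\exp(cL/\epsilon)$. Our construction reuses one workspace for all locks (Theorem 2.5), so the required dimension depends only logarithmically on $\Delta$.

## 2 The Derivation of the Hard Instances

We first work at unit scale and restore $L,\Delta,\delta,\epsilon$ in Section 3.3. The letters $c,C$ denote positive absolute constants. Complete proofs are in the appendix.

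### 2.1 The Cyclic Median

Fix an odd integer $k$ and put $\sigma=1/(8k)$. For $b\in\mathbb R$, let

$$\tau_b(r)=\operatorname{med}(r-\sigma,\ b,\ r+\sigma).$$

This map moves $r$ toward $b$ by at most $\sigma$.

**Definition 2.1.** For $a\in\mathbb R^k$, let $\Phi_a=\tau_{a_k}\circ\cdots\circ\tau_{a_1}$. The *cyclic median* $\mathsf m(a)$ is the fixed point of $\Phi_a$.

We also need a local version. Given $\hat a\in\mathbb R^k$, put $\hat r_0=\mathsf m(\hat a)$ and $\hat r_i=\tau_{\hat a_i}(\hat r_{i-1})$. Define $\mathsf m_{\hat a}(a)=r_k$, where $r_0=\hat r_0$ and

$$r_i=\begin{cases}\min\{a_i,\ r_{i-1}+\sigma\},&\hat a_i\ge\hat r_{i-1},\\ \max\{a_i,\ r_{i-1}-\sigma\},&\hat a_i<\hat r_{i-1}.\end{cases} \tag{3}$$

**Proposition 2.2.** *The fixed point exists and is unique. Moreover:*

(a) *$\mathsf m(a)=a_i+l\sigma$ for some index $i$ and some integer $|l|<k$.*

(b) *$|\mathsf m(a)-\mathsf m(a')|\le\|a-a'\|_\infty$ and $|\mathsf m(a)-\operatorname{med}(a)|\le1/8$.*

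(c) *If $\|a-\hat a\|_\infty\le\sigma/2$, then $\mathsf m(a)=\mathsf m_{\hat a}(a)$.*

**On the Role of the Cyclic Median.** The following motivation is not used in the proofs. The minimum of $k$ random linear forms reveals little per evaluation, but it varies too much on the unit ball to be switched on within one short stage. Their ordinary median is bounded, but it averages the forms and thereby reveals their mean. The cyclic median has both properties we need. It is bounded by (b), and by (c) it is locally a single chain of minima and maxima.

### 2.2 The Construction of a Lock

Let $U\in\mathbb R^{k\times n}$ have independent rows $u_i\sim N(0,\frac kn I_n)$. Put $\bar u=\frac1k\sum_i u_i$, and call $w=\bar u/|\bar u|$ the *key*. We call $U$ *regular* if

$$\|U\|_{\rm op}\le2\sqrt k,\qquad |\bar u|\ge\tfrac34,\qquad \langle u_i,w\rangle\ge\tfrac12\quad\text{for all } i.$$

**Definition 2.3.** Let $\mu_0=10^{-4}$ and $H=2\cdot10^4\sqrt k$, and let $\pi$ be the projection onto $\{|y|\le H\}\subset\mathbb R^n$. Put $\psi(y)=|y|\,\mathsf m(Uy/|y|)$, with $\psi(0)=0$, and

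$$h_1=5|y|-\psi(y),\qquad h_2=9|y|-\frac{\langle w,y\rangle}{\mu_0},\qquad h_3=|y-w|-1,$$

$$h=\max\{\min\{h_1,h_2\},\,h_3\}.$$

The *lock* is $\Gamma(y)=8|\pi y|-h(\pi y)$. We also write $\Psi(y)=8|y|-\Gamma(y)$. A point $y$ *opens* the lock if $\langle w,y\rangle>\mu_0|y|$.

**Proposition 2.4.** *If $n\ge4k$, then $U$ is regular with probability at least $1-(k+2)e^{-cn/k}$. For regular $U$ the following hold.*

(a) *$0\le\Gamma\le8H+1$, $\Gamma$ is $(H+8)$-Lipschitz, and $\Psi\ge-1$. If $|y-w|\le1/2$, then $\Psi(y)=|y-w|-1$.*

(b) *If $y$ does not open the lock, then $|y-w|\ge1/2$ and $\Gamma(y)=3|\pi y|+\psi(\pi y)$.*

(c) *For each $\rho_0\in(0,1/10)$ there is $\delta_1>0$, depending only on $\rho_0$, with the following property. Every $y_0$ with $|y_0-w|\ge\rho_0$ has a unit vector $\xi$ such that $\langle\nabla\Psi,\xi\rangle\le-1/10$ almost everywhere within distance $\delta_1$ of $y_0$. If $|y_0-w|\le1/3$, then $\xi$ points from $y_0$ to $w$.*

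### 2.3 Placing Locks in Series

The variables are $x=(t,z,y)\in\mathbb R\times\mathbb R^n\times\mathbb R^n$. We call $t$ *time*. The variable $z$ follows a hidden path, and $y$ is the workspace shared by all locks.

**Scales.** Fix $\Lambda\ge\sqrt k$ and an integer $J\ge0$ with $J+1\le c_*\Lambda$. Here $c_*$ is a small absolute constant, and $A$ below is a large one. Define

$$P(r)=\int_0^{r_+}\min\{1+s,\Lambda\}\,ds,\qquad D_m=100^mA,$$

$$W_m=\sqrt{6D_m}+\frac{3D_m}{\Lambda},\qquad R_m=8W_{m+1}.$$

The function $P$ is convex, with $1\le P'\le\Lambda$ on $(0,\infty)$. We have $P(W_m)\ge3D_m$ and $R_m\ge10R_{m-1}$.

**The Path.** We define a path $\gamma:\mathbb R\to\mathbb R^n$ recursively. A *module* of level $m$ begins with the path at the module's center $p$. A *leg* of this module moves the path linearly, in time $20R_m$, to a new waypoint $p+R_mv/2$. Each such $v$ is an independent uniform unit vector. The module has four phases.

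1. *Opening.* The path rests for time $R_m$.
2. *Body.* If $m=0$, the path rests for time $8$. If $m\ge1$, the following is repeated $100$ times: a leg, then a child module of level $m-1$ centered at the new waypoint.
3. *Exit leg.* The path makes one more leg.
4. *Closing.* The path rests for time $3+R_m$.

The path rests at $0$ until time $R_J$. It then runs one module of level $J$, which ends at time $t_{\rm end}$, and rests afterwards. All times in this schedule are deterministic. There are $N=100^J$ modules of level $0$. We call them *leaves* and number them in time order.

**The Rooms.** A level-$m$ module with center $p$ and time interval $[t_-,t_+]$ has a *room*, defined for $t\in[t_-,t_+]$ by

$$\phi(t,z)=t-2t_-+10+3D_{m+1}\Big(1-\frac{t_+-t}{R_m}\Big)_+ +P\big(|z-p|-\min\{t-t_-,R_m\}\big).$$

We call the term containing $D_{m+1}$ the *lift*. The *root room* is

$$t+10+P(|z|-\min\{t,R_J\}),\qquad t\ge0.$$

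It serves as the parent of the level-$J$ room.

**The Locks.** Leaf $j$ receives an independent lock $U_j$, with associated $w_j,\psi_j,\Gamma_j,\Psi_j$. Measure its local time $s$ from the end of its opening. Its exit leg then occupies $[8,s_*]$, where $s_*=8+20R_0$. With $p$ the center of the leaf, put

$$\Theta_j(t,z)=\operatorname{med}\big(0,\ 1,\ \min\{s-|z-p|,\ 3-|z-p|,\ 7-s\}\big).$$

Let $\beta$ and $\eta$ be continuous, and linear between the following specified ranges:

- $\beta(s)=0$ for $s\le4$ and for $s\ge s_*+3$, and $\beta(s)=8A$ on $[8,s_*+2]$.
- $\eta(s)=w_j$ for $s\le s_*$, and $\eta(s)=0$ for $s\ge s_*+1$.

During leaf $j$, set $Y(t,y)=\beta(s)\min\{16|y-\eta(s)|^2,1\}$. Outside the leaves, set $Y=0$.

**The Objective.** For a small absolute constant $\kappa$, define

$$\phi_*=|t-t_{\rm end}|-t_{\rm end}+P(|z-\gamma(t)|)+Y(t,y),$$

$$F=\min\{\phi_*,\ \text{all rooms defined at time } t\}+\kappa\Big(8|y|-\sum_{j=1}^N\Theta_j(t,z)\,\Gamma_j(y)\Big). \tag{4}$$

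The term $\phi_*$ is a valley that descends along the path. The rooms slope backward in time and hide the valley from afar. In leaf $j$, the term $Y$ blocks the valley unless $y$ is close to $w_j$.

**Theorem 2.5 (Geometry).** *There are absolute constants $A,c_*,\kappa,\delta_0,c_1,C_1>0$ for which the following holds. If all locks are regular, then $F$ is $C_1\Lambda$-Lipschitz, $F(0)-\inf F\le3AN$, and every $(\delta_0,c_1)$-stationary point of $F$ lies in*

$$\mathcal E=\{(t,z,y):\ t\ge t_{\rm end}-1,\ |z-\gamma(t)|\le1\}.$$

## 3 Query Analysis of Zeroth-Order Algorithms

We bound the cost of opening one lock, and then show that the costs of the $N$ locks add up.

### 3.1 Theoretical Analysis of a Single Lock

We replace $\psi$ by an oracle whose posterior is easier to describe. On a unit query $\omega$, the *chain oracle* computes the conditional mean $\hat a$ of $U\omega$ given its earlier replies. It returns the value $\mathsf m_{\hat a}(U\omega)$. It also returns one of at most $(k+1)^2$ *labels*, defined in Appendix C.1.

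**Theorem 3.1.** *Let $n\ge Ck^3\log(2k)$ and $q=\lfloor c\,nk/\log(k+1)\rfloor$. Consider any deterministic strategy that makes $q$ adaptive queries to the chain oracle.*

(a) *Each returned value equals $\psi(\omega)$, except with probability $2k\,e^{-n/(512k^3)}$.*

(b) *With probability at least $19/20$, no query opens the lock.*

*Proof outline.* Given the replies, the rows of $U$ are independent Gaussians restricted to convex sets. Each reply consists of one linear measurement and one label. After scaling the rows to be standard Gaussian, the expected squared norms of their posterior means sum to $O(q\log(k+1))$. Independence makes the cross terms vanish, so the posterior mean of $\bar u$ has expected squared norm $O(q\log(k+1)/(nk))$. Appendix C.1 gives the full proof.

### 3.2 On the Order in Which Locks Are Revealed

Let $t_j$ be the time at which the exit leg of leaf $j$ starts. Let $\mathcal G_j$ be generated by $U_1,\dots,U_{j-1}$ and the waypoints reached before $t_j$. Define a surrogate $F_j$ as follows.

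- For $t\le t_j$, use (4) with two replacements in leaf $j$: replace $\Gamma_j(y)$ by $3|\pi y|+\psi_j(\pi y)$, and replace $Y$ by $\beta(s)$.
- For $t>t_j$, let $F_j$ be $8\kappa|y|$ plus the minimum of those rooms defined at time $t$ that belong to leaf $j$ or its ancestors, including the root.

Given $\mathcal G_j$, one value of $F_j$ can be computed from one value of $\psi_j$ at a unit vector.

**Proposition 3.2.** *For every $j$ and $t$ there is a random ball $B_j(t)\subset\mathbb R^n$, possibly empty, such that*

$$\mathbb P\big(z\in B_j(t)\mid\mathcal G_j,U_j\big)\le e^{-3n/8}\quad\text{for every } z.$$

*If all locks are regular, $z\notin B_j(t)$, and $y$ does not open lock $j$, then $F(t,z,y)=F_j(t,z,y)$ and $(t,z,y)\notin\mathcal E$.*

### 3.3 Complexity of Zeroth-Order Optimization with Exact Evaluations

**Theorem 3.3.** *There are absolute constants $c,C>0$ with the following property. Suppose that*

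$$C\le S=\frac{\Delta}{\delta\epsilon}\le\exp\Big(\frac{cL}{\epsilon}\Big).$$

*Let $k$ be an integer with $1\le k\le(L/\epsilon)^2$ and $d\ge Ck^3\log(kS)$. Then*

$$\mathsf Q(d,L,\Delta,\delta,\epsilon)\ \ge\ c\,\frac{\Delta}{\delta\epsilon}\cdot\frac{dk}{\log(k+1)}.$$

The proof is in Appendix C.3. Taking $k=\lfloor(L/\epsilon)^2\rfloor$ and using (2) gives the answer to Q1 and Q2.

**Corollary 3.4.** *If $C\le S\le\exp(cL/\epsilon)$ and $d\ge C(L/\epsilon)^6\log(SL/\epsilon)$, then*

$$\frac{c}{\log(L/\epsilon)}\cdot\frac{dL^2\Delta}{\delta\epsilon^3}\ \le\ \mathsf Q\ \le\ C\,\frac{dL^2\Delta}{\delta\epsilon^3}.$$

In this range of $S$, the dimension condition holds whenever $d\ge C(L/\epsilon)^7$.

**Comparison with Existing Literature.** The closest lower bounds are listed below. Each requires a sufficiently large dimension.

| Oracle | Lower bound | Reference |
|---|---|---|
| Exact gradients | $\delta^{-1}\epsilon^{-3}$ | Kornowski (2026) |
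| Stochastic values | $d\,(L/\epsilon)^2\min\{S,(L/\epsilon)^2\}$ | Xia and Yuan (2026) |
| Exact values | $d\,\min\{S,(L/\epsilon)^2\}$ | Xia and Yuan (2026) |
| Exact values | $d\,(L/\epsilon)^2S/\log(L/\epsilon)$, for $S\le e^{cL/\epsilon}$ | Corollary 3.4 |

The first-order bound has the right dependence on $\delta$ and $\epsilon$, but no factor $d$. Relative to the previous exact-value bound, we gain a factor $(L/\epsilon)^2/\log(L/\epsilon)$ and extend the range of linear growth in $S$ from quadratic to exponential in $L/\epsilon$.

**Comparison with the Stochastic Setting.** An exact oracle is a special stochastic oracle, so Theorem 3.3 also applies to stochastic objectives with arbitrary sample reuse. Zhang et al. (2026b) proved a stochastic bound on Euclidean balls. Xia and Yuan (2026) proved one on $\mathbb R^d$, and extended its linear range to each fixed power of $L/\epsilon$, with constants depending on the power. Their stochastic bounds have no logarithmic loss. Ours needs no noise and covers a larger range of gaps.

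**Origins of the Techniques.** Kerger (2026) and Zhang et al. (2026a) proved exact-value lower bounds for convex minimization. We take from the latter the idea of tracking the posterior means of hidden linear forms. Hidden valleys go back to Vavasis (1993). Our nested rooms are a high-dimensional Lipschitz counterpart of the platforms of Zhou et al. (2026). Xia and Yuan (2026) also gate each stage by a hidden direction in a separate workspace.

## 4 Conclusion

We determined, up to one logarithm, the exact-value complexity of Goldstein stationarity in high dimension. The proof combines a bounded lock (Proposition 2.4 and Theorem 3.1) with a way of repeating it under a fixed Lipschitz constant (Theorem 2.5 and Proposition 3.2). In the range of Corollary 3.4, nonsmoothness alone makes function evaluations almost as uninformative as noise does.

---

# Appendix

## A Additional Background

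We use the following standard facts.

**(F1)** Suppose $f$ is Lipschitz, $\xi\ne0$, and $\langle\nabla f,\xi\rangle\le-b|\xi|$ almost everywhere within distance $2\delta$ of $x$. Then every element of $\partial_\delta f(x)$ has norm at least $b$ (Clarke, 1990, Theorem 2.5.1).

**(F2)** A continuous selection of finitely many Lipschitz functions is Lipschitz, with the largest of their constants. Almost everywhere, its gradient equals that of any piece with which it agrees.

**(F3)** Let $X$ be Gaussian with mean $\Pi$ and covariance at most $I$. Let $K$ be a convex set with $\mathbb P(X\in K)=\alpha>0$, and put $\hat X=\mathbb E[X\mid X\in K]$. For every unit vector $e$ and $b\ge0$,

$$|\hat X-\Pi|^2\le2\log(1/\alpha),\qquad \mathbb P\big(\langle e,X-\hat X\rangle>b\mid X\in K\big)\le e^{-b^2/2}.$$

The first bound follows by optimizing Jensen's inequality $e^{\langle\theta,\hat X-\Pi\rangle}\le e^{|\theta|^2/2}/\alpha$ over $\theta$. The second follows from the Chernoff bound, since every exponential tilt of the conditional law has covariance at most $I$ (Brascamp and Lieb, 1976).

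**(F4)** A standard Gaussian $k\times n$ matrix has operator norm at most $\sqrt n+\sqrt k+b$, except with probability $e^{-b^2/2}$ (Davidson and Szarek, 2001).

**(F5)** Let $v$ be a uniform unit vector in $\mathbb R^n$. A fixed ball of radius at most $b/2$ contains $bv$ with probability at most $e^{-3n/8}$. Indeed, $|bv-p|\le b/2$ implies $p\ne0$ and $\langle v,p/|p|\rangle\ge\sqrt3/2$, so the spherical cap bound applies (Ball, 1997, Lemma 2.2).

For (2) we use the main theorem of Kornowski and Shamir (2024). With $O(dL^2\Delta\delta^{-1}\epsilon^{-3})$ evaluations, their algorithm outputs $x$ with $\mathbb E\operatorname{dist}(0,\partial_\delta f(x))\le\epsilon$. Running it with accuracy $\epsilon/3$ gives success probability $2/3$ by Markov's inequality.

## B Geometric Analysis

### B.1 Proof of Proposition 2.2

Each $\tau_b$ is continuous and equals $r+\sigma$, $b$, and $r-\sigma$ on three consecutive intervals. Hence $\Phi_a$ is continuous and piecewise affine, with slopes $0$ and $1$.

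On a piece of slope $1$, the difference $\Phi_a(r)-r$ is a sum of $k$ terms $\pm\sigma$. Since $k$ is odd, its absolute value is at least $\sigma$. Thus $\Phi_a(r)-r$ is nonincreasing, runs from $k\sigma$ to $-k\sigma$, and has slope $-1$ wherever its absolute value is below $\sigma$. It therefore has a unique zero, and

$$\Phi_a(r)=\mathsf m(a)\quad\text{whenever } |r-\mathsf m(a)|\le\sigma. \tag{5}$$

(a) On a piece of slope $0$, some step returns $a_i$ and all later steps add $\pm\sigma$. Now use (5).

(b) The map $\Phi_a(r)$ is nondecreasing in $a$, and it commutes with adding the same constant to $r$ and all $a_i$. Hence $\mathsf m$ is monotone and $\mathsf m(a+b\mathbf 1)=\mathsf m(a)+b$. This gives the Lipschitz bound.

Suppose $\operatorname{med}(a)\ge\mathsf m(a)+k\sigma$, and run the $k$ steps from $\mathsf m(a)$. Every step with $a_i\ge\operatorname{med}(a)$ adds $\sigma$. These steps are a strict majority, so the total displacement is positive, a contradiction. The other direction is symmetric.

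(c) Run $r_i=\tau_{a_i}(r_{i-1})$ from $r_0=\hat r_0$. The map $(b,r)\mapsto\tau_b(r)$ is $1$-Lipschitz in the maximum norm, so $|r_i-\hat r_i|\le\sigma/2$ for all $i$.

If $\hat a_i\ge\hat r_{i-1}$, then $a_i\ge r_{i-1}-\sigma$, and so $r_i=\min\{a_i,r_{i-1}+\sigma\}$. The other case is symmetric. Thus $\mathsf m_{\hat a}(a)=\Phi_a(\hat r_0)$. By (b) and (5), this equals $\mathsf m(a)$. ∎

### B.2 Proof of Proposition 2.4

The bound on $\|U\|_{\rm op}$ follows from (F4). Since $\bar u\sim N(0,I/n)$, we have $|\bar u|\ge3/4$ except with probability $e^{-cn}$. The vector $u_i-\bar u$ is independent of $\bar u$, so

$$\langle u_i,w\rangle=|\bar u|+N(0,(k-1)/n).$$

A union bound gives the stated probability.

Now let $U$ be regular. By Proposition 2.2, $\psi$ is a continuous selection of the functions $\langle u_i,y\rangle+l\sigma|y|$ with $|l|<k$. For unit $y$ we have $\frac k2\operatorname{med}(Uy)^2\le|Uy|^2\le4k$. Therefore

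$$|\psi(y)|\le3|y|,\qquad |\nabla\psi|\le2\sqrt k+\tfrac18,\qquad \langle\nabla\psi,w\rangle\ge\tfrac38.$$

Write $\omega=y/|y|$ and $\mu=\langle w,\omega\rangle$. Then

$$2|y|\le h_1\le8|y|,\qquad h_2=(9-\mu/\mu_0)|y|,\qquad -1\le h_3\le|y|.$$

These bounds give the following descriptions of $h$.

- If $\mu\le\mu_0$, then $h=h_1$.
- If $\mu\le8\mu_0$, then $h=\min\{h_1,h_2\}\in[|y|,8|y|]$.
- If $\mu>7\mu_0$, then $h=\max\{h_2,h_3\}$ and $h\ne h_1$.
- If $|y-w|\le1/2$, then $h_2<-1$ and $h=h_3$.

Moreover, $-1\le h\le8|y|$, and $h$ is $H$-Lipschitz. Since $\Psi=h(\pi y)+8(|y|-H)_+$, parts (a) and (b) follow.

For (c), let $\nabla h$ denote the gradient of a smooth piece that agrees with $h$. For $|y|<H$ we have $\nabla\Psi=\nabla h$. For $|y|>H$,

$$\nabla\Psi(y)=8\omega+\frac H{|y|}(I-\omega\omega^\top)\nabla h(H\omega). \tag{6}$$

In each case below, $y$ ranges over the $\delta_1$-ball around $y_0$, with $\delta_1$ small.

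*Case 1: $|y_0|\ge H+\delta_1$.* Take $\xi=-y_0/|y_0|$. Then $|\xi+\omega|\le2\delta_1/H$, and (6) gives $\langle\nabla\Psi,\xi\rangle\le-7+2\delta_1$.

*Case 2: $|y_0|<H+\delta_1$, and either $|y_0|\le1/4$ or $\mu(y_0)\le7.5\mu_0$.* Take $\xi=w$.

- Where $h=h_1$, we have $\mu\le7\mu_0$, so $\partial_wh_1\le35\mu_0-3/8\le-1/3$.
- Everywhere, $\partial_wh_2\le9-10^4$.
- The piece $h_3$ is needed only if $|y_0|\le1/4$, and then $\partial_wh_3\le-1/2$.

This settles the points with $|y|<H$. For $|y|>H$, the active piece is $1$-homogeneous. Euler's identity and (6) give

$$\partial_w\Psi=\frac H{|y|}\,\partial_wh(H\omega)+\mu\Big(8-\frac{h(H\omega)}{|y|}\Big)\le-\frac14+64\mu_0.$$

*Case 3: all remaining $y_0$.* This includes every $y_0$ with $|y_0-w|\le1/3$. Here $\mu>7\mu_0$ on the ball, so $h$ agrees with the convex function $\tilde h=\max\{h_2,h_3\}$. It satisfies $\tilde h(y)-\tilde h(w)\ge|y-w|$.

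Put $v(y)=(w-y)/|w-y|$. For $|y|<H$, convexity gives $\langle\nabla\Psi,v(y)\rangle\le-1$. For $|y|>H$, we have $|v(y)+\omega|\le2/H$, so (6) gives $\langle\nabla\Psi,v(y)\rangle\le-5$.

In this case $|\nabla\Psi|$ is bounded by an absolute constant, and $|v(y)-v(y_0)|\le2\delta_1/\rho_0$. Hence $\xi=v(y_0)$ works. ∎

### B.3 Proof of Theorem 2.5

**Durations.** Let $T_m$ be the duration of a level-$m$ module. Then

$$T_0=22R_0+11,\qquad T_m=100\,T_{m-1}+2022R_m+3.$$

Consequently,

$$\frac{T_m}{100^m}\le C\sum_{i\le m}\frac{R_i}{100^i}\le C'\Big(\sqrt A+\frac{(m+1)A}{\Lambda}\Big)\le A,$$

provided $A$ is large and $c_*$ is small. Fix such constants, with $A\ge10$. Then $T_m\le D_m$ and $t_{\rm end}\le2D_J$.

**Nesting.** By induction, the path stays within $0.6R_m$ of the center during a level-$m$ module. Its speed is at most $0.06$. The ball of radius $2R_{m-1}$ around a child's center lies inside the ball of radius $R_m$ around its parent's center.

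Every level-$m$ room satisfies

$$\phi\ge-t+10+P(|z-p|-R_m). \tag{7}$$

After its opening and before its lift, it also satisfies

$$\phi\le-t+2D_m+10+P(|z-p|-R_m). \tag{8}$$

The root satisfies (7) with radius $R_J$. On $[R_J,t_{\rm end}]$ it satisfies (8) with radius $R_J$ and with $D_{J+1}$ in place of $D_m$.

**Lipschitz constant and gap.** At its first time, each room is at least $\phi_*$. At its last time, the lift makes it at least its parent's room, by (7), (8), and nesting. Thus adding and removing rooms preserves continuity.

The lift has slope $3D_{m+1}/R_m\le\Lambda$, so all pieces of the minimum are $O(\Lambda)$-Lipschitz. At most one $\Theta_j$ is nonzero at any time. Proposition 2.4(a) therefore shows that $F$ is $O(\Lambda)$-Lipschitz.

Finally, $F(0)=0$ and $F\ge-t_{\rm end}-\kappa$, which gives the bound on the gap.

**Descent directions.** We choose small constants in the order $\rho_0,\lambda,\kappa,\delta_0$. Fix $x_0=(t_0,z_0,y_0)\notin\mathcal E$, and put $r=|z-\gamma(t)|$. By (F1), it suffices to find $\xi$ with $|\xi|\le2$ along which $F$ decreases at a rate bounded below by an absolute constant. This must hold almost everywhere in the $2\delta_0$-ball around $x_0$, and all statements below refer to that ball. By (F2), we may check each piece only where it attains the minimum.

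*Case 1: $r(x_0)>1$.* Take

$$\xi=\Big(-\lambda,\ \frac{\gamma(t_0)-z_0}{r(x_0)},\ 0\Big).$$

Along $\xi$, the distance $r$ decreases at rate at least $1/2$. Since $|\partial_tY|\le CA$, the derivative of $\phi_*$ is at most $-1/2+\lambda(1+CA)\le-\lambda$.

In each room, the terms other than $P$ have total derivative at most $-\lambda$. The term $P$ does not increase, for the following reasons.

- During the opening, $p=\gamma(t)$. The argument of $P$ then has derivative at most $-1/2+\lambda$.
- After the opening, $P$ is nonzero only outside the room's ball. The point $\gamma(t_0)$ is within $0.7$ times the radius from $p$. Hence $\langle\gamma(t_0)-z_0,z-p\rangle<0$ there.

Where $\Theta_j>0$, the path rests at the leaf's center, so all three arguments of the minimum defining $\Theta_j$ increase along $\xi$. Since $\Gamma_j\ge0$, the derivative of $F$ is at most $-\lambda$.

In the remaining cases $r(x_0)\le1$. Then $r\le2$ and $t<t_{\rm end}$ on the ball. Call $s\in[3.5,\,s_*+3.5]$ the *window* of a leaf. If $t_0$ lies in a window, let $s_0$ be its local time and put $\rho=|y_0-\eta(s_0)|$.

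*Case 2: $t_0$ lies in no window, or $\rho\le\rho_0$.* Take $\xi=(1,0,0)$. For small $\rho_0$, we have $Y\le1$ and $|\partial_tY|\le1/10$. Thus $\phi_*\le-t+5$, and by (7) no room attains the minimum. Also,

$$\partial_t\phi_*\le-1+3(0.06)+0.1.$$

The factor $\Theta_j$ decreases in time only for $s\in[6,7]$, and then at rate at most $1$. There $|y-w_j|\le2\rho_0$, so $\Gamma_j\le11$. For $\kappa\le1/100$, we obtain $\partial_tF\le-1/2$.

From now on, $t_0$ lies in the window of leaf $j$ and $\rho>\rho_0$.

*Case 3: $s_0\le5.5$.* Here $\Theta_j=1$, so the last term of (4) equals $\kappa\Psi_j(y)$. Move only $y$, in the direction given by Proposition 2.4(c).

The rooms do not depend on $y$. If $\rho>1/3$, then $Y$ is locally constant in $y$. Otherwise the direction points to $w_j$, and $Y$ does not increase. The derivative of $F$ is at most $-\kappa/10$.

*Case 4: $5.5<s_0\le s_*+1.5$.* We first record four facts.

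- Every room has zero $P$-term, is independent of $y$, and has time derivative at least $1$.
- The term $-\kappa\Theta_j\Gamma_j$ is nondecreasing in time.
- Where $|y-\eta(s)|>1/4$ and $s<8$, we have $\partial_t\phi_*=2A-1\ge1$.
- Where $|y-\eta(s)|>1/4$ and $s\ge6$, we have $Y\ge4A$. By (8), $\phi_*$ then exceeds the leaf's room.

If $\rho\ge1/3$, these facts show that $F$ has derivative at most $-1$ along $\xi=(-1,0,0)$.

If $\rho<1/3$, take

$$\xi=\Big(-\lambda,\ 0,\ \frac{\eta(s_0)-y_0}{\rho}\Big).$$

Where $|y-\eta(s)|<1/4$, the $y$-component decreases $Y$ at rate at least $\rho_0$, while $|\partial_t\phi_*|\le CA$. For small $\lambda$, every piece that attains the minimum therefore has derivative at most $-\lambda$.

If $\Theta_j\ne0$, then $\eta(s)=w_j$ and $|y-w_j|\le1/2$. So the $y$-gradient of $8|y|-\Theta_j\Gamma_j$ has norm at most $17$, by Proposition 2.4(a). For $\kappa\le\lambda/40$, the derivative of $F$ is at most $-\lambda/2$.

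*Case 5: $s_0>s_*+1.5$.* Now $\eta=0$ and $\Theta_j=0$. Take $\xi=(0,0,-y_0/|y_0|)$. Then $Y$ does not increase, and $8\kappa|y|$ decreases at rate at least $4\kappa$.

These cases cover all $x_0\notin\mathcal E$. Choose $c_1$ smaller than half of each of the rates above. ∎

## C Query Analysis

### C.1 Proof of Theorem 3.1

**The labels.** Subtracting the accumulated shifts $\pm\sigma$ in (3) writes the returned value, up to a known constant, as

$$b_k\circ_k\big(b_{k-1}\circ_{k-1}(\cdots(b_1\circ_1b_0))\big).$$

Here $b_0$ is known, and $b_l$ equals $\langle u_l,\omega\rangle$ plus a known constant. Each $\circ_l$ is a known choice of $\min$ or $\max$. "Known" means determined by the earlier replies. Break ties between equal $b_l$ by their indices.

Let $i$ be the index selected by the chain. Call $l\ge1$, with $l\ne i$, *decisive* if either

- $\circ_l=\min$ and $b_l<b_i$, or
- $\circ_l=\max$ and $b_l>b_i$.

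Let $i'$ be the largest decisive index below $i$, or $0$ if there is none. The label is $(i,i')$.

A nondecisive step preserves the comparison between the running value and $b_i$. A decisive step fixes that comparison, regardless of earlier steps. Hence the label equals $(i,i')$ exactly when the following three conditions hold.

1. No index $l>i'$ with $l\ne i$ is decisive.
2. The index $i'$ is decisive, unless $i'=0$.
3. If $i\ge1$, the comparison fixed by $i'$, or by $b_0$ when $i'=0$, makes step $i$ select $b_i$.

Given the value of $b_i$, these conditions restrict each remaining $b_l$ to an interval.

**The poster'or law.** Write $u_i=\sqrt{k/n}\,g_i$, so that $G=(g_1,\dots,g_k)$ is standard Gaussian. Fix a sequence $\ell$ of labels.

Consider the auxiliary experiment that always reports these labels, along with the value given by the $b_i$ that each label names. The queries and chains are the same measurable functions of the replies as before, extended arbitrarily to impossible transcripts.

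This experiment makes adaptive linear measurements, each on a single row of $G$. Given its values $V$, the rows are therefore independent Gaussians with covariance at most $I$. The mean $\Pi_\ell$ is the projection of $G$ onto the span of the measured functionals. By successive orthogonalization, each measurement adds either zero or the square of a fresh standard Gaussian to $|\Pi_\ell|^2$. Hence

$$\mathbb E\,e^{|\Pi_\ell|^2/4}\le2^{q/2}. \tag{9}$$

Let $E_\ell$ be the event that all the reported labels are correct. On $E_\ell$, the auxiliary and actual transcripts agree. Given $V$, the event $E_\ell$ is a product of convex conditions on the rows. The actual posterior is thus the Gaussian above, conditioned on a product of convex sets. In particular, its rows are independent, and (F3) applies. The same argument applies to every prefix of the transcript.

**Part (a).** Apply (F3) to each coordinate of $U\omega$. This gives

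$$\mathbb P\big(\|U\omega-\hat a\|_\infty>\sigma/2\big)\le2k\,e^{-n\sigma^2/(8k)}=2k\,e^{-n/(512k^3)}.$$

Now use Proposition 2.2(c).

**Part (b).** Let $\hat G=(\hat g_1,\dots,\hat g_k)$ be the final posterior mean, and put $\alpha_\ell=\mathbb P(E_\ell\mid V)$. On $E_\ell$, (F3) gives

$$|\hat G|^2\le2|\Pi_\ell|^2+4\log(1/\alpha_\ell).$$

Summing over label sequences and using (9),

$$\mathbb E\,e^{|\hat G|^2/8}\le\sum_\ell\mathbb E\big[\alpha_\ell^{1/2}\,e^{|\Pi_\ell|^2/4}\big]\le\big(\sqrt2\,(k+1)^2\big)^q.$$

By Jensen's inequality, $\mathbb E|\hat G|^2\le20q\log(k+1)$.

For $i\ne l$, posterior independence gives $\mathbb E\langle\hat g_i,\hat g_l\rangle=\mathbb E\langle g_i,g_l\rangle=0$. Let $M_s$ be the posterior mean of $\bar u=(kn)^{-1/2}\sum_ig_i$ after $s$ replies. Then

$$\mathbb E|M_q|^2=\frac{\mathbb E|\hat G|^2}{kn}\le\frac{20q\log(k+1)}{kn}.$$

The sequence $M_s$ is a martingale. If the constant in $q$ is small, Doob's inequality gives

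$$\mathbb P\big(\max_s|M_s|>\mu_0/4\big)\le1/40.$$

Suppose $|\bar u|\ge3/4$ and $|M_s|\le\mu_0/4$. If the next query $\omega$ opens the lock, then $\langle\bar u-M_s,\omega\rangle>\mu_0/4$. By (F3), this inequality has conditional probability at most $e^{-n\mu_0^2/32}$. The probability that some query opens the lock is therefore at most

$$\frac1{40}+e^{-cn}+q\,e^{-n\mu_0^2/32}\le\frac1{20}. \qquad ∎$$

### C.2 Proof of Proposition 3.2

For $t\le t_j$, take $B_j(t)$ empty. The claim follows from Proposition 2.4(b) and $t_j<t_{\rm end}-1$.

For $t>t_j$ we use a comparison inequality. Suppose that the ball of radius $b+W_m$ around $p'$ lies in the ball of radius $R$ around $p$, and that $|z-p'|\ge b+W_m$. Then

$$|z-p|-R\le|z-p'|-b-W_m.$$

Since $P$ is superadditive on $[0,\infty)$, it follows that

$$P(|z-p'|-b)\ge3D_m+P(|z-p|-R). \tag{10}$$

Let $\mathcal M$ be the smallest module that contains leaf $j$ and is running at time $t$. If $t>t_{\rm end}$, let $\mathcal M$ be the level-$J$ module. Write $m$ for its level. Call a waypoint offset *fresh* if its waypoint is reached after $t_j$. Fresh offsets are independent of $(\mathcal G_j,U_j)$ and of one another.

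*Case 1: $t$ lies in a later child of $\mathcal M$, with center $p'$.* Let $B_j(t)$ be the ball of radius $2R_{m-1}$ around $p'$. The offset of $p'$ is fresh and has length $R_m/2\ge5R_{m-1}$, so (F5) applies.

By nesting, $\phi_*$ and all rooms of this child and its descendants are at least

$$-t+P(|z-p'|-R_{m-1}).$$

For $z\notin B_j(t)$, inequalities (10) and (8) show that they are all at least the room of $\mathcal M$. Every $\Theta_i$ also vanishes there.

In the remaining cases, every $\Theta_i$ vanishes at time $t$. The only piece of $F$ missing from $F_j$ is then $\phi_*$.

*Case 2: $m\ge1$ and $t$ lies in a leg of $\mathcal M$.* Let $B_j(t)$ be the ball of radius $W_m$ around $\gamma(t)$.

The leg joins the exit waypoint of a child to a waypoint of $\mathcal M$. Both offsets are fresh and have length at least $R_{m-1}/2=4W_m$. One of them has coefficient at least $1/2$ in $\gamma(t)$. Condition on all other offsets and apply (F5).

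Outside $B_j(t)$, inequalities (10) and (8) show that $\phi_*$ is at least the room of $\mathcal M$.

*Case 3: $t$ lies in the exit leg of leaf $j$.* Take $B_j(t)$ empty. Since $y$ does not open lock $j$, we have $Y=8A$. The path lies inside the leaf's ball, so by (8), $\phi_*$ exceeds the leaf's room for every $z$.

*Case 4: $t$ lies in the closing of $\mathcal M$, or $t>t_{\rm end}$.* Let $B_j(t)$ be the ball of radius $W_{m+1}$ around $\gamma(t)$. The exit offset of $\mathcal M$ is fresh and has length $4W_{m+1}$, so (F5) applies.

This ball lies inside the ball of the parent room. Outside it, (10) and (8) show that $\phi_*$ is at least the parent's room. The comparison with the root remains valid after $t_{\rm end}$, because both functions then increase in $t$ at rate $1$.

Finally, every time $t\ge t_{\rm end}-1$ falls under Case 4, and $W_{J+1}>1$. Hence $z\notin B_j(t)$ implies $(t,z,y)\notin\mathcal E$. ∎

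### C.3 Proof of Theorem 3.3

**The bound at unit scale.** Assume $n\ge Ck^3\log(2kN)$, and let $q$ be as in Theorem 3.1. Fix the algorithm's random seed. Treat its output as one more query, and append dummy queries after it stops.

We run the algorithm against a simulator with stages $1,\dots,N$. In stage $j$, the simulator handles a query $(t,z,y)$ as follows.

- If it has already answered $q$ queries in this stage, or if $y$ opens lock $j$, it passes the unanswered query to stage $j+1$.
- Otherwise it returns $F_j(t,z,y)$, with $\psi_j(y/|y|)$ replaced by the value from the chain oracle of lock $j$. If $y=0$, it uses any fixed unit vector for this call.

The simulation stops when stage $N$ ends.

The state at the start of stage $j$, including its first query, is $\mathcal G_j$-measurable. The lock $U_j$ is independent of $\mathcal G_j$. Given $\mathcal G_j$, the queries of this stage are an initial segment of a deterministic strategy against the chain oracle. That strategy is obtained by continuing for $q$ queries and ignoring the opening test.

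By Theorem 3.1(b), each stage answers fewer than $q$ queries with probability at most $1/20$. By Markov's inequality, the simulator answers at least $Nq/2$ queries with probability at least $9/10$.

Consider the following three exceptional events.

1. Some lock is irregular.
2. Some chain-oracle value differs from the corresponding value of $\psi_j$.
3. Some query answered in stage $j$ has $z\in B_j(t)$.

The queries of stage $j$ are determined by $(\mathcal G_j,U_j)$. So Proposition 2.4, Theorem 3.1(a), and Proposition 3.2 bound the total probability of these events by

$$N(k+2)e^{-cn/k}+Nq\big(2k\,e^{-n/(512k^3)}+e^{-3n/8}\big)\le\frac1{20}.$$

Outside these events, Proposition 3.2 shows that every simulated answer equals the value of $F$, and that no answered query lies in $\mathcal E$.

Now suppose the algorithm makes $Q$ evaluations, with $Q+1\le Nq/2$. By Theorem 2.5, the probability that all locks are regular and the output is $(\delta_0,c_1)$-stationary is at most $3/20$. Average over the seed and condition on regularity, which has probability at least $19/20$. We obtain a fixed regular instance on which the algorithm succeeds with probability at most $3/19<2/3$.

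**Rescaling.** Let $n=\lfloor(d-1)/2\rfloor$, and let the objective ignore any remaining coordinate. Put

$$\Lambda=\frac{c_1L}{C_1\epsilon},\qquad f(x)=\frac{\delta\epsilon}{\delta_0c_1}\,F\Big(\frac{\delta_0x}{\delta}\Big).$$

Choose the largest $N=100^J$ with $3AN\le\delta_0c_1S$. Replace $k$ by the largest odd integer not exceeding $\min\{k,\Lambda^2\}$, which changes it by at most a constant factor.

The hypotheses of the theorem imply

$$N=\Theta(S),\qquad \Lambda\ge\sqrt k,\qquad J+1\le c_*\Lambda,\qquad n\ge Ck^3\log(2kN).$$

By Theorem 2.5, $f$ is $L$-Lipschitz and $f(0)-\inf f\le\Delta$. Its $(\delta,\epsilon)$-stationary points correspond exactly to the $(\delta_0,c_1)$-stationary points of $F$. Therefore

$$\mathsf Q\ \ge\ \frac{Nq}2-1\ \ge\ c\,\frac{\Delta}{\delta\epsilon}\cdot\frac{dk}{\log(k+1)}. \qquad ∎$$

## D Limitations

First, a factor $\log(L/\epsilon)$ separates the two bounds. It comes from the labels of the chain oracle, and we do not know whether an algorithm can gain it. Second, the bounds are matched only for $d\ge C(L/\epsilon)^6\log(SL/\epsilon)$. In smaller dimensions, Theorem 3.3 applies with a smaller $k$, and we do not claim that it is tight. Third, our argument does not determine the dependence on $\Delta$ beyond $S=\exp(cL/\epsilon)$.
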